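# Laguerre Deconvolution with Unknown Noise: How Far the Estimated Matrix Can Be Inverted

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $Z=X+Y$ with $X,Y$ independent and nonnegative. From $n$ copies of $Z$ and a separate sample of $N$ copies of $Y$, Comte and Mabon estimate the density of $X$ by inverting an empirical $m\times m$ Laguerre matrix, subject to a cutoff. We assume that the Laplace transform of $Y$ has no zero in the closed right half-plane and behaves like $Bp^{-r}$ at infinity, with $r\ge1$. Their cutoff then discards all dimensions beyond the order $(N/\log N)^{1/(2r+1)}$. We first prove that, over a neighbourhood of the noise law, the minimax squared operator-norm risk for the inverse matrix has order $m^{2r}\wedge(m^{3r}/N)$. We then remove the cutoff. For target densities whose Laplace transform has an exact polynomial order of decay, we find the stochastic error of the estimator, in probability and up to a factor $N^{o(1)}$, for all $m=O(N^{1/r}(\log N)^{1-1/r})$. When $n$ is a large enough power of $N$, the limit of the error jumps from zero to infinity at an explicit multiple of this dimension. For standard exponential $X,Y$ and $n\ge N^2$, the jump occurs at $m\sim N$. It is caused by complex zeros of the empirical Laplace transform.

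**Keywords:** deconvolution, unknown operator, Laguerre basis, random Toeplitz matrix, lower bound, empirical Laplace transform, phase transition.

**Mathematics Subject Classification:** primary 62G07; secondary 60B20, 62C20.

## 1. INTRODUCTION

Suppose that we observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where the $X_i$ have density $f$, the $Y_i$ have density $g$, and all these variables are independent and nonnegative. Neither density is known. Information on $g$ comes from a further independent sample $Y'_1,\dots,Y'_N$, and the goal is to recover $f$.

On the real line, Neumann [16] treated this problem by dividing empirical characteristic functions. His key lemma bounds the error of a truncated reciprocal; see also Johannes [12]. General inverse problems with a noisy operator are studied in [7] and [9]. On the half-line, the Laguerre basis turns convolution by $g$ into a lower triangular Toeplitz matrix $\mathbf G_m$. This is exploited for known $g$ by Comte et al. [2], Mabon [14] and Dussap [6]. Vareschi [18] uses it for a kernel observed in Gaussian white noise.

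Comte and Mabon [3] handle the present model. They replace $\mathbf G_m$ by its empirical version $\widehat{\mathbf G}_m$ and identify the control of the inverse as the central difficulty. They set the inverse to zero when its norm exceeds $\sqrt{N/(m\log m)}$, a device similar to that of [18]. For the resulting matrix $\widetilde{\mathbf G}_m^{-1}$, their analogue of Neumann's lemma reads, for bounded $g$, $m\ge2$ and $m\log m\le N$,

$$
\mathbb E\|\widetilde{\mathbf G}_m^{-1}-\mathbf G_m^{-1}\|_{\rm op}^2\le C\Big(\|\mathbf G_m^{-1}\|_{\rm op}^2\wedge\frac{m\log m}{N}\|\mathbf G_m^{-1}\|_{\rm op}^4\Big).\tag{1.1}
$$

They also observe that $\widehat{\mathbf G}_m$ is always invertible. This raises two questions. What is the best possible form of (1.1)? And if the cutoff is dropped, up to which dimension does the estimator of $f$ work?

We answer both for noise of order $r\ge1$, in the sense of Assumption (A1) below. This covers the conditions under which rates are derived in [3].

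- The optimal right-hand side in (1.1) is $\|\mathbf G_m^{-1}\|_{\rm op}^2\wedge(\|\mathbf G_m^{-1}\|_{\rm op}^3/N)$. It is attained by moving the cutoff to $N$, and no estimator does better over a neighbourhood of $g$ (Theorem 3.1).
- Suppose also that the Laplace transform of $f$ has an exact polynomial order of decay. Without cutoff, the variance term is amplified by an explicit power of $N$ on the scale $m\asymp N^{1/r}(\log N)^{1-1/r}$ (Theorem 4.2). When $n$ is a large enough power of $N$, this gives the dimension at which consistency is lost, with its exact constant. No choice of cutoff restores consistency beyond it (Corollary 4.3).

The proofs use complex analysis in place of matrix concentration. It is classical that a zero of the symbol inside the unit disc makes the inverse of a triangular Toeplitz matrix grow exponentially [1]. Here the symbol is the empirical Laplace transform of the noise, so we must locate its zeros, count them and add up their effects.

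The closest work on such zeros concerns other questions. Heathcote and Hüsler [8] study the first real zero of the real part of an empirical characteristic function. Derrida [5] and Kabluchko and Klimovsky [13] study complex zeros of the partition function of the random energy model, which is the empirical Laplace transform of a Gaussian sample. To our knowledge, neither the optimal form of (1.1) nor the breakdown dimension has been determined before.

The paper is arranged as follows. Section 2 contains the assumptions and the estimators. Section 3 deals with the inverse matrix and Section 4 with the density estimator. Section 5 discusses the scope of the results. Proofs are gathered in Section 6, and three classical tools are recalled in Section 7.

## 2. ESTIMATION PROCEDURE

### 2.1. Model, Assumptions and Notation

Our $N$ is the $n_0$ of [3]. For $\operatorname{Re}p\ge0$, let $F(p)$, $G(p)$ and $H(p)=F(p)G(p)$ be the Laplace transforms of $f$, $g$ and $f\star g$. Put

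$$
\widehat G(p)=\frac1N\sum_{i=1}^Ne^{-pY_i'},\qquad \widehat H(p)=\frac1n\sum_{i=1}^ne^{-pZ_i}.
$$

We write $a\asymp b$ if $a/b$ lies between two positive constants. Our assumptions are the following.

**(A1)** $G$ has no zero in $\{\operatorname{Re}p\ge0\}$. There are real numbers $r\ge1$ and $B>0$ such that $(p+1)^rG(p)\to B$ as $|p|\to\infty$ in this half-plane.

**(A2)** For some $q>1/2$, $|F(p)|\asymp|p+1|^{-q}$ when $\operatorname{Re}p\ge0$ and $|p|$ is large enough.

They imply that $f,g\in\mathbb L^2(\mathbb R^+)$. Assumption (A1) holds for Gamma densities of shape $r\ge1$. It also follows from conditions (C1)–(C2) of [3]. Indeed, these say that $G$ is zero-free, that $g^{(r)}$ is integrable, and that $g^{(r-1)}(0)=B$ is the first nonzero derivative at the origin. Hence $p^rG(p)=B+\int_0^\infty e^{-px}g^{(r)}(x)\,dx\to B$.

Assumption (A2) allows $F$ to have zeros. It holds for every finite mixture of Gamma densities whose smallest shape is $q>1/2$.

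The $\mathbb L^2(\mathbb R^+)$ norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{\rm op}$. The abbreviation "w.h.p." means with probability tending to one as $N\to\infty$. We write $A_N=N^{o_P(1)}a_N$ if, for every $\varepsilon>0$, $N^{-\varepsilon}\le A_N/a_N\le N^\varepsilon$ w.h.p.

### 2.2. Laguerre Basis and Generating Functions

Let $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, where $L_k$ is the $k$th Laguerre polynomial. Let $f_m$ be the orthogonal projection of $f$ on the span of $\varphi_0,\dots,\varphi_{m-1}$. The map

$$
p=p(z)=\frac{1+z}{1-z}
$$

sends the unit disc $\mathbb D$ onto the open right half-plane. The generating function of the $L_k$ gives

$$
\sum_{k\ge0}\varphi_k(x)z^k=\frac{p+1}{\sqrt2}\,e^{-px},\qquad \sum_{k\ge0}\frac{\varphi_k(x)-\varphi_{k-1}(x)}{\sqrt2}\,z^k=e^{-px},\tag{2.1}
$$

with $\varphi_{-1}=0$. A Laplace transform written without argument is regarded as a function of $z$, through $p(z)$.

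For a power series $U=\sum U_kz^k$, let $T_m(U)$ be the lower triangular Toeplitz matrix with first column $(U_0,\dots,U_{m-1})$. The map $T_m$ is multiplicative. By (2.1), the matrices of [3] are

$$
\mathbf G_m=T_m(G),\qquad\widehat{\mathbf G}_m=T_m(\widehat G).
$$

This description by symbols is used in [2] and [18]. Since $\widehat G(1)>0$, we have $\widehat{\mathbf G}_m^{-1}=T_m(1/\widehat G)$.

### 2.3. Estimators with and without Cutoff

Let $\hat h_m$ be the vector with entries $n^{-1}\sum_i\varphi_k(Z_i)$, $0\le k<m$. The estimator $\tilde f_m$ of [3] has Laguerre coefficients $\widetilde{\mathbf G}_m^{-1}\hat h_m$. The estimator without cutoff is

$$
\check f_m=\sum_{k=0}^{m-1}\big(\widehat{\mathbf G}_m^{-1}\hat h_m\big)_k\,\varphi_k .
$$

To estimate the inverse matrix itself we use

$$
\overline{\mathbf G}_m^{-1}=\widehat{\mathbf G}_m^{-1}\,\mathbf 1\big\{\|\widehat{\mathbf G}_m^{-1}\|_{\rm op}\le N\big\}.
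$$

Neither definition involves $r$.

## 3. STUDY OF THE INVERSE MATRIX

Under (A1) we have $\|\mathbf G_m^{-1}\|_{\rm op}\asymp m^r$. This is due to [2] under (C1)–(C2), and follows in general from Lemma 6.2. Let $\mathcal G$ be the set of densities $g_1$ that satisfy (A1) with the same $r$ and whose Laplace transform obeys $|G_1/G-1|\le1/2$ on the half-plane.

**Theorem 3.1.** *Assume (A1) and set $\rho=m^{2r}\wedge(m^{3r}/N)$. There are positive constants $c,C$, depending only on $g$, such that for all $m,N\ge1$,*

$$
\sup_{g_1\in\mathcal G}\mathbb E_{g_1}\big\|\overline{\mathbf G}_m^{-1}-T_m(G_1)^{-1}\big\|_{\rm op}^2\le C\rho,
\qquad
\inf_{\mathbf T}\sup_{g_1\in\mathcal G}\mathbb E_{g_1}\big\|\mathbf T-T_m(G_1)^{-1}\big\|_{\rm op}^2\ge c\rho .
$$

*The infimum is over all estimators based on $Y_1',\dots,Y_N'$.*

The second term of (1.1) has order $m^{4r+1}\log m/N$, so it exceeds the optimal one by a factor $m^{r+1}\log m$. The inverse can be estimated with vanishing relative risk over $\mathcal G$ if and only if $m^r=o(N)$. The cutoff of [3] acts much earlier.

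**Corollary 3.2.** *Under (A1), there is a constant $C$ such that, w.h.p., $\widetilde{\mathbf G}_m^{-1}=0$ and $\tilde f_m=0$ for every $m\ge C(N/\log N)^{1/(2r+1)}$.*

## 4. STUDY OF THE $\mathbb L^2$ ERROR WITHOUT CUTOFF

### 4.1. The Zero Nearest to the Origin

Define $K=\sup_{\lambda>0}\lambda^rG(\lambda)\in[B,\infty)$ and

$$
\delta=\Big(\frac{K\log N}{2rB^2N}\Big)^{1/r},\qquad
m^\star=\frac{\log N}{2r\delta}=\Big(\frac{B^2N}{K}\Big)^{1/r}\Big(\frac{\log N}{2r}\Big)^{1-1/r}.
$$

We call $1-|z|$ the *depth* of a point $z\in\mathbb D$.

**Proposition 4.1.** *Under (A1), $z\mapsto\widehat G(p(z))$ has zeros in $\mathbb D$ w.h.p. Their largest depth $t^\star$ satisfies $t^\star/\delta\to1$ in probability.*

By the Cauchy–Hadamard formula, it follows that

$$
\limsup_{m\to\infty}\|\widehat{\mathbf G}_m^{-1}\|_{\rm op}^{1/m}=1+(1+o_P(1))\,\delta .
$$

Thus the empirical inverse eventually grows exponentially, although the true one grows polynomially.

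### 4.2. Order of the Error and Breakdown Dimension

For $m\ge1$ and $\tau\ge0$, set

$$
\mathcal V(m)=\frac{m^{r+1/2}}{n}+\frac{m^{r-q+1/2}}{N},\qquad
\Psi(\tau)=\max_{0\le v\le1}\Big(\tau v-\frac{v^r}{2}\Big).
$$

If $\tau\ge r/2$, then $\Psi(\tau)=\tau-1/2$. If $\tau<r/2$, then $\Psi(\tau)=\frac{r-1}2(2\tau/r)^{r/(r-1)}$, read as $0$ for $r=1$.

**Theorem 4.2.** *Fix $f,g$ satisfying (A1)–(A2). Let $N\to\infty$, $n=n(N)\to\infty$ and $m=m(N)\ge1$, with $m/m^\star\to\tau\in[0,\infty)$. Then*

$$
\|\check f_m-f_m\|^2=N^{o_P(1)}\Big(\frac1N+\mathcal V(m)\,N^{\Psi(\tau)/r}\Big).\tag{4.1}
$$

The terms of (4.1) arise as follows.

- The quantity $1/N+\mathcal V(m)$ is the size of the linearized error. For $m=o(m^\star)$, the nonlinearity of the inversion therefore costs no power of $N$.
- The last factor comes from the zeros. Put $\mu=N^{1/r}$. For $0<v<1$, the proof exhibits about $\mu^{(1-v^r)/2}$ zeros of depth close to $v\delta$, and the contribution of each is amplified by $|z|^{-2m}\approx\mu^{\tau v}$.
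- For $\tau\ge r/2$, the maximum defining $\Psi$ is attained at $v=1$, that is, at the extreme zeros. For $0<\tau<r/2$ and $r>1$, it is attained at a depth with polynomially many zeros. This is the freezing mechanism of Derrida's random energy model [4].

**Corollary 4.3.** *Assume (A1)–(A2) and $\log n/\log N\to\nu\in(1+\frac1{2r},\infty]$. Put $\bar q=q\wedge r(\nu-1)$ and*

$$
\tau_c=\begin{cases}\bar q&\text{if }r\le2\bar q,\\[4pt] \dfrac r2\Big(\dfrac{2\bar q-1}{r-1}\Big)^{1-1/r}&\text{if }r>2\bar q.\end{cases}
$$

(i) *If $m\to\infty$ and $\limsup m/m^\star<\tau_c$, then $\|\check f_m-f\|\to0$ in probability.*

(ii) *If $\liminf m/m^\star>\tau_c$, then $\|\check f_m-f\|\to\infty$ in probability. In particular, every estimator that returns either $\check f_m$ or $0$ is inconsistent, whatever rule it uses.*

For $r>1$ we have $m^\star/N^{1/r}\to\infty$. The range in (i) then contains dimensions at which, by Theorem 3.1, the inverse matrix cannot be estimated with vanishing relative risk over $\mathcal G$.

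### 4.3. Examples

If $g$ is a Gamma density with shape $r\ge1$ and rate $\lambda$, then $B=K=\lambda^r$. Thus $m^\star=\lambda N$ for exponential noise, and $m^\star=\frac\lambda2\sqrt{N\log N}$ for shape $2$. These are the two noise families simulated in [3]. For both, if $f$ is a finite Gamma mixture with smallest shape $q\ge1$ and $n\ge N^{1+q/r}$, the breakdown dimension is $q\,m^\star$.

In the simplest case, $f(x)=g(x)=e^{-x}$, there is no bias. For $n\ge N^2$ and $m/N\to\tau\in(0,\infty)$, Theorem 4.2 gives

$$
\|\check f_m-f\|^2=N^{\max(1/2,\,\tau)-1+o_P(1)}.
$$

The exponent starts to deteriorate at $m\sim N/2$, and consistency is lost at $m\sim N$. The cutoff of [3] stops the same estimator by the order $(N/\log N)^{1/3}$.

## 5. CONCLUDING REMARKS

Under our assumptions, three dimensions should be distinguished. The cutoff of [3] acts by the order $(N/\log N)^{1/(2r+1)}$. Estimation of the inverse matrix in relative operator norm is possible exactly for $m=o(N^{1/r})$. When $n$ is as in Corollary 4.3, the density estimator remains consistent up to $\tau_cm^\star$ and no further.

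The lower bound of Theorem 3.1 concerns all estimators. Those of Section 4 concern the Laguerre plug-in method. They are statements in probability for deterministic $m$, and leave open both the factor $N^{o_P(1)}$ and the behaviour at $m\sim\tau_cm^\star$. We have not treated noise whose Laplace transform has zeros or decays faster than every power.

## 6. PROOFS

### 6.1. Preliminary Results

Write $z=(1-t)e^{i\theta}$ with $|\theta|\le\pi$, $p=p(z)$ and $\sigma=\operatorname{Re}p$. Then

$$
|p+1|=\frac2{|1-z|}\le\frac2t,\qquad 2\sigma=|p+1|^2\,t\,(1-t/2),\qquad|1-z|\asymp t+|\theta|.\tag{6.1}
$$

Assumptions (A1) and (A2) give, respectively, on the whole half-plane,

$$
|G(p)|\asymp|p+1|^{-r},\qquad|F(p)|\le C|p+1|^{-q}.\tag{6.2}
$$

The constants $c,C$ may change from line to line. Area measure is denoted by $dA$.

For a power series $U$, put

$$
|U|_m^2=\sum_{k<m}|U_k|^2,\qquad M(U,t)=\sum_{k\ge0}|U_k|^2(1-t)^{2k}.
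$$

The quantity $M(U,t)$ is nonincreasing in $t$. If $U$ is analytic on $\{|z|\le1-t\}$, it is the mean of $|U|^2$ on the circle of depth $t$. Since $(1-\frac1{2m})^{-2m}\le4$ and $1-2t\le(1-t)e^{-t}$, we have for $t\le1/2$

$$
|U|_m^2\le4M\big(U,\tfrac1{2m}\big),\qquad M(U,2t)\le|U|_m^2+e^{-2mt}M(U,t).\tag{6.3}
$$

Introduce the following analytic functions on $\mathbb D$:

$$
W=\frac{\widehat G}G-1,\qquad\Phi=\frac{p+1}{\sqrt2}F,\qquad V=\frac{p+1}{\sqrt2}\,\frac{\widehat H-H}G,\qquad D=V-\Phi W.
$$

By (2.1), $\Phi$ generates the Laguerre coefficients of $f$. Those of $\check f_m$ are the first $m$ Taylor coefficients of $(\Phi+V)/(1+W)$. Therefore

$$
\|\check f_m-f_m\|^2=|\mathcal E|_m^2,\qquad\text{where }\mathcal E=\frac D{1+W}.\tag{6.4}
$$

Finally, let $S(t)=\sup_{|z|\le1-t}|W(z)|$.

**Lemma 6.1.** *Assume (A1). For $z$ of depth $t$ and $a>0$, we have $\mathbb E|W(z)|^2\le C/(Nt^r)$ and*

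$$
\mathbb P(|W(z)|\ge a)\le4e^{-c(a\wedge a^2)Nt^r},\qquad\mathbb P(S(t)\ge a)\le\frac{16}t\,e^{-c(a\wedge a^2)Nt^r}.\tag{6.5}
$$

*The constants depend only on $r$ and on the bounds for $G$ in (6.2). If (A2) also holds and $t\le1/2$, then*

$$
\mathbb EM(V,t)\le\frac{Ct^{-r-1/2}}n,\qquad\mathbb EM(D,t)\le C\log(1/t)\Big(\frac1N+\mathcal V(1/t)\Big).\tag{6.6}
$$

*Proof.* The variable $W(z)$ is the average of $N$ independent copies of the centered variable $e^{-pY}/G(p)-1$. By (6.1) and (6.2), this variable is bounded by $2/|G(p)|\le Ct^{-r}$. Its second moment is at most $G(2\sigma)/|G(p)|^2\le Ct^{-r}$. This gives the variance bound.

Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to the summands of $\pm\operatorname{Re}W$ and $\pm\operatorname{Im}W$. We obtain

$$
\mathbb Ee^{\lambda|W(z)|}\le4\exp\big(C\lambda^2/(Nt^r)\big),\qquad0\le\lambda\le cNt^r.
$$

The function $e^{\lambda|W|}$ is subharmonic. The Poisson inequality therefore bounds $e^{\lambda S(t)}$ by $4/t$ times its mean on the circle of depth $t/2$. Markov's inequality, with $\lambda$ a small multiple of $(a\wedge1)Nt^r$, gives both parts of (6.5).

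For (6.6), put $u=t+|\theta|\le4$, so that $|p+1|\asymp1/u$ and $\sigma\asymp t/u^2$. We have $\mathbb E|\widehat H-H|^2\le H(2\sigma)/n$ and $\mathbb E|\widehat G-G|^2\le G(2\sigma)/N$. Hence

$$
\mathbb E|V|^2\le\frac Cn\,u^{-2r-2}\Big(1\wedge\frac{u^2}t\Big)^{q+r},\qquad
\mathbb E|\Phi W|^2\le\frac CN\,u^{2q-2r-2}\Big(1\wedge\frac{u^2}t\Big)^r.
$$

Integrate over $0<u\le4$, splitting at $\sqrt t$ and using $q>1/2$. The first integral is at most $Ct^{-r-1/2}/n$. The second is at most $C\log(1/t)(1+t^{q-r-1/2})/N$. □

**Lemma 6.2.** *For every power series, $\|T_m(U)\|_{\rm op}^2\le m|U|_m^2$. If $U$ is analytic on $\mathbb D$ and $|U|\le C_1|p+1|^r$, then $\|T_m(U)\|_{\rm op}\le Cm^r$.*

*Moreover, given $c_1>0$, there are $A_0,c>0$, depending only on $r,c_1,C_1$, with the following property. If in addition $m\ge4A_0$, and $|U|\ge c_1|p+1|^r$ wherever $|p+1|\ge m/(2A_0)$, then $\|T_m(U)\|_{\rm op}\ge cm^r$.*

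*Proof.* The first inequality holds even for the Frobenius norm. The second follows from (6.3) and $M(U,t)\le Ct^{1-2r}$.

For the lower bound, let $U^\sharp=U/(1-z)$ and $t=A_0/m$. Then $M(U^\sharp,t)\le Ct^{-2r-1}$. On the arc $|z|=1-2t$, $|\theta|\le2t$, we have $|p+1|\ge1/(2t)$. Hence $M(U^\sharp,2t)\ge ct^{-2r-1}$. These two constants do not depend on $A_0$, and (6.3) gives

$$
|U^\sharp|_m^2\ge(c-Ce^{-2A_0})\,t^{-2r-1}.
$$

Choose $A_0$ large. Applying $T_m(U)$ to the vector $(1,\dots,1)$ shows that $|U^\sharp|_m^2\le m\|T_m(U)\|_{\rm op}^2$, and the claim follows. □

The next lemma bounds Taylor coefficients in the presence of poles, with no information on residues or multiplicities. It replaces a contour by a smooth cutoff, as in the Helffer–Sjöstrand formula.

**Lemma 6.3.** *Let $U,W$ be analytic on $\mathbb D$. Let $0<2t_0\le t_1\le1/2$ and $0<\eta\le1/2$, and suppose that $|W|\le1/2$ on $\{|z|\le1-t_1\}$. Put $\mathcal B=\{z:t_0\le t\le t_1,\ |1+W(z)|\le\eta\}$. Then*

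$$
\Big|\frac U{1+W}\Big|_m^2\le C_\eta\Big[(1-2t_0)^{-2m}M(U,t_0)+\frac1{t_0}\int_{\mathcal B}|U|^2\,|tW'|^2\,|z|^{-2m}\,dA\Big].
$$

*Proof.* Take a smooth radial function $\chi_0$ with values in $[0,1]$, equal to $1$ for $t\ge2t_0$ and to $0$ for $t\le t_0$, with $|\nabla\chi_0|\le C/t_0$. Take a smooth $\psi:\mathbb C\to[0,1]$, equal to $0$ on $\{|1+w|\le\eta/2\}$ and to $1$ on $\{|1+w|\ge\eta\}$.

Put $\chi=\chi_0\,\psi(W)$ and $E=U/(1+W)$. The function $\chi E$ is smooth and compactly supported in $\mathbb D$, and it equals $E$ on $\{|z|\le1-t_1\}$. Expanding the Cauchy–Pompeiu formula (Theorem 7.1) at the origin gives

$$
E_k=-\frac1\pi\int E\,\bar\partial\chi\;z^{-k-1}\,dA .
$$

For a unit vector $b\in\mathbb C^m$, let $Q(z)=\sum_{k<m}b_kz^{m-1-k}$. Since $M(Q,t)\le1$, we have $\int_{t\ge t_0}|Q|^2t^{-2}dA\le2\pi/t_0$. The Cauchy–Schwarz inequality yields

$$
\Big|\sum_{k<m}b_kE_k\Big|^2=\frac1{\pi^2}\Big|\int E\,\bar\partial\chi\,z^{-m}Q\,dA\Big|^2\le\frac C{t_0}\int|E|^2\,|t\,\bar\partial\chi|^2\,|z|^{-2m}dA .
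$$

On the support of $\chi$ we have $|E|\le2|U|/\eta$. Furthermore,

$$
|t\,\bar\partial\chi|\le C\,\mathbf 1\{t_0\le t\le2t_0\}+C_\eta|tW'|\,\mathbf 1_{\mathcal B}.
$$

Insert these bounds and take the supremum over $b$. □

**Lemma 6.4.** *Let $I\subset(0,\infty)$ be compact. Uniformly in $\operatorname{Re}p\in I$, $\zeta\in\mathbb C$ and $0<a\le1/2$,*

$$
\mathbb P\Big(|\zeta+\widehat H(p)-H(p)|\le a\,(|\zeta|\vee n^{-1/2})\Big)\le C\big(\sqrt a+n^{-1/2}\big).
$$

*The same holds for $\widehat G-G$, with $N$ in place of $n$.*

*Proof.* If $n|\zeta|^2\ge1/a$, the event forces $|\widehat H(p)-H(p)|\ge|\zeta|/2$. By Chebyshev's inequality this has probability at most $4a$.

Otherwise, the event confines $\sqrt n\operatorname{Re}(\widehat H(p)-H(p))$ to an interval of length $2\sqrt a$. The variance of the bounded variable $\operatorname{Re}e^{-pZ}$ is continuous in $p$, and it is positive because $Z$ has a density. By the Riemann–Lebesgue lemma it tends to $H(2\sigma)/2$ as $|\operatorname{Im}p|\to\infty$, uniformly for $\sigma\in I$. It is thus bounded below, and the Berry–Esseen theorem gives the result. □

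### 6.2. Proofs of Results of Section 3

*Proof of Theorem 3.1, upper bound.* We use only the bounds on $G$ in (6.2). These hold uniformly over $\mathcal G$, so we write the proof for $g$.

Put $\Lambda=N/(4m)^r$ and fix a large constant $\Lambda_0$. If $\Lambda\le\Lambda_0$, then $\overline{\mathbf G}_m^{-1}$ and $\mathbf G_m^{-1}$ both have norm $O(m^r)$, while $\rho\asymp m^{2r}$. We may therefore assume $\Lambda>\Lambda_0$, and in particular $N\ge2\|\mathbf G_m^{-1}\|_{\rm op}$.

If the cutoff acts, then $\|\mathbf G_m^{-1}\|_{\rm op}\le\|\widehat{\mathbf G}_m^{-1}-\mathbf G_m^{-1}\|_{\rm op}$. Also $1/G-1/\widehat G=U/(1+W)$ with $U=W/G$. Thus, in all cases,

$$
\|\overline{\mathbf G}_m^{-1}-\mathbf G_m^{-1}\|_{\rm op}^2\le4N^2\wedge m\Big|\frac U{1+W}\Big|_m^2 .\tag{6.7}
$$

By (6.5), the event $\{S(1/2)>1/2\}$ contributes at most $CN^2e^{-cN}\le C/N$ to the risk. On its complement, apply Lemma 6.3 with $t_0=1/(4m)$ and $t_1=\eta=1/2$.

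Since $M(1/G,t)\le Ct^{1-2r}$, the first term has expectation at most

$$
\frac C{Nt_0^r}\,M(1/G,t_0)\le\frac{Cm^{3r-1}}N .
$$

On $\mathcal B$ we have $1/2\le|W|\le3/2$, hence $|U|\le\frac32|G|^{-1}$. Cauchy's formula bounds $|tW'(z)|$ by twice the mean of $|W|$ on the circle of radius $t/2$ about $z$. As $Nt^r\ge\Lambda_0$, (6.5) gives $\mathbb E|tW'|^4\le C$. By Cauchy–Schwarz and (6.5) again,

$$
\mathbb E\big[|tW'(z)|^2\mathbf 1_{\mathcal B}(z)\big]\le Ce^{-cNt^r}.
$$

Now $|z|^{-2m}\le e^{4mt}$ for $t\le1/2$. With $u=4mt\ge1$, we have $Nt^r=\Lambda u^r\ge\Lambda u$. So the second term has expectation at most

$$
Cm^{2r-1}\int_1^\infty e^{u-c\Lambda u}\,du\le\frac{Cm^{2r-1}}\Lambda\le\frac{Cm^{3r-1}}N,
$$

provided $c\Lambda_0\ge2$. Together with (6.7), this proves the upper bound. □

*Proof of Theorem 3.1, lower bound.* For $\lambda>0$ and a small constant $\omega_0>0$, let

$$
g_1(y)=g(y)\big[1+\omega\,(e^{-\lambda y}-G(\lambda))\big],\qquad\omega=\omega_0\,(1\wedge m^r/N)^{1/2}.
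$$

This is a density. Its Laplace transform is $G_1=G(1+\omega\Delta)$, where

$$
\Delta(p)=\frac{G(p+\lambda)}{G(p)}-G(\lambda).
$$

By (6.2), $|\Delta|\le C$ uniformly in $\lambda$. By (A1), $\Delta$ has a real limit at infinity. Hence $g_1\in\mathcal G$ when $\omega_0$ is small.

The two inverse matrices differ by $\omega T_m(\Delta/G_1)$. By (6.2), there are $c,\lambda_0>0$ such that $|\Delta(p)|\ge c$ whenever $|p+1|\ge\lambda\ge\lambda_0$. For $m$ larger than a constant $m_0$, take $\lambda=m/(2A_0)$. Lemma 6.2 then gives $\|T_m(\Delta/G_1)\|_{\rm op}\ge cm^r$.

For $m\le m_0$, take $\lambda=1$. The same inequality follows from the diagonal entry, because $\Delta(1)=\operatorname{Var}(e^{-Y})/G(1)>0$.

In both cases,

$$
N\chi^2(g_1,g)\le N\omega^2G(2\lambda)\le C\omega_0^2\le1 .
$$

Theorem 7.3 bounds the minimax risk below by $c\,\omega^2m^{2r}=c\,\omega_0^2\rho$. □

*Proof of Corollary 3.2.* Let $m_1=\lceil C(N/\log N)^{1/(2r+1)}\rceil$. Since $m_1^r/N\to0$, Theorem 3.1 gives $\|\widehat{\mathbf G}_{m_1}^{-1}\|_{\rm op}\ge\frac12\|\mathbf G_{m_1}^{-1}\|_{\rm op}\ge cm_1^r$ w.h.p. For large $C$, this exceeds $\sqrt{N/(m_1\log m_1)}$. The norm $\|\widehat{\mathbf G}_m^{-1}\|_{\rm op}$ is nondecreasing in $m$, while the threshold decreases. □

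### 6.3. Zeros of the Empirical Laplace Transform

From now on, $\ell=\log N$ and $\mu=N^{1/r}$. The definitions give

$$
\delta=\mu^{-1+o(1)},\qquad\frac{NB^2\delta^r}K=\frac12\log\mu,\qquad2m^\star\delta=\log\mu.\tag{6.8}
$$

Using (6.5), fix $A\ge3$ so large that $S(A\delta)\le1/2$ w.h.p.

**Lemma 6.5.** *Assume (A1) and let $0<\varepsilon<1/10$. There is a constant $A'$ such that the set*

$$
\mathcal A=\{z:\varepsilon\delta\le t\le A\delta,\ |1-z|\ge A'\delta\}
$$

*has the following properties.*

(i) *For large $N$ and every $z\in\mathcal A$, of depth $t=v\delta$,*

$$
\mathbb P(|1+W(z)|\le2\varepsilon)\le\mu^{-(1-5\varepsilon)v^r/2}.
$$

*If also $|1-z|\ge\ell\sqrt\delta$, this probability is at most $e^{-c\ell^3}$.*

(ii) *W.h.p., $|W'|\le C_\varepsilon/\delta$ on $\{t\ge\varepsilon\delta\}$, and every $z$ with $t\ge\varepsilon\delta$ and $|1+W(z)|\le\varepsilon$ lies in $\mathcal A$ and has depth at most $(1+11\varepsilon)\delta$.*

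*Proof.* (i) The identity $2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}w^2$ gives

$$
2\operatorname{Var}\Big(\operatorname{Re}\frac{e^{-pY}}{G(p)}\Big)\le\frac{G(2\sigma)+|G(2p)|}{|G(p)|^2}.
$$

The event under study implies $\operatorname{Re}W\le-(1-2\varepsilon)$. By Theorem 7.2, its probability is at most $\exp(-(1-2\varepsilon)^2N/\Sigma)$, where

$$
\Sigma=\frac{G(2\sigma)}{|G(p)|^2}+\frac{|G(2p)|+2|G(p)|}{|G(p)|^2}.
$$

By (6.1) and the definition of $K$,

$$
\frac{G(2\sigma)}{|G(p)|^2}\le\frac K{t^r(1-t/2)^r\,|p+1|^{2r}|G(p)|^2}.
$$

By (A1), this is at most $(1+\varepsilon/2)K/(B^2t^r)$ when $N$ is large and $|p|$ exceeds a constant depending on $\varepsilon$. For smaller $|p|$ the left-hand side is bounded, so the same estimate holds for large $N$.

The second term of $\Sigma$ is at most $C|1-z|^{-r}\le C(A/A')^rt^{-r}$. For $A'$ large we get $\Sigma\le(1+\varepsilon)K/(B^2t^r)$. The first claim follows from (6.8) and $(1-2\varepsilon)^2/(1+\varepsilon)\ge1-5\varepsilon$.

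We also have $\Sigma\le4/|G(p)|^2\le C|1-z|^{-2r}$. If $|1-z|\ge\ell\sqrt\delta$, then $N/\Sigma\ge c\ell^{2r+1}\ge c\ell^3$.

(ii) By (6.5), $S(\varepsilon\delta/2)\le C_\varepsilon$ w.h.p. Cauchy's estimate gives the bound on $W'$.

Next consider $\mathcal A_0=\{t\ge\varepsilon\delta,\ |1-z|\le A'\delta\}$. Its $(\varepsilon\delta/2)$-neighbourhood has area $O(\delta^2)$. The mean value inequality and Lemma 6.1 yield

$$
\mathbb E\sup_{\mathcal A_0}|W|^2\le\frac{C_\varepsilon}{N\delta^r}\to0 .
$$

Hence, w.h.p., $|W|\le1/2$ on $\{t\ge\varepsilon\delta\}\setminus\mathcal A$.

On these events, suppose that $|1+W(z)|\le\varepsilon$ at a point of depth greater than $(1+11\varepsilon)\delta$. The bound on $W'$ shows that the set

$$
\{z\in\mathcal A:\ t\ge(1+10\varepsilon)\delta,\ |1+W(z)|\le2\varepsilon\}
$$

contains a disc of radius $c_\varepsilon\delta$. By (i), the expected area of this set is at most

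$$
C\ell\,\delta^{3/2}\mu^{-(1-5\varepsilon)(1+10\varepsilon)/2}+Ce^{-c\ell^3}.
$$

This is $o(\delta^2)$, because $(1-5\varepsilon)(1+10\varepsilon)>1$. Markov's inequality completes the proof. □

To produce zeros, we perturb $g$ so that a zero appears at a prescribed place. We then show that an average of many such perturbations cannot be distinguished from $g$. The second step is the truncated second moment method of nonparametric testing [11].

**Lemma 6.6.** *Assume (A1). Let $0<v<1$ and $0<\varepsilon<\frac1{10}\wedge\frac{1-v^r}4$. W.h.p., $\widehat G$ has at least $\mu^{(1-v^r)/2-2\varepsilon}$ zeros $z_j\in\mathbb D$ such that:*

- *their depths lie in $[(1-2\varepsilon)v\delta,(1+2\varepsilon)v\delta]$, and their mutual distances are at least $\delta$;*
- *$|p(z_j)+1|\asymp\delta^{-1/2}$, and $\operatorname{Re}p(z_j)$ lies in a fixed compact subset of $(0,\infty)$.*

*Proof.* Choose $\sigma_0>0$ with $(2\sigma_0)^rG(2\sigma_0)\ge K/(1+\varepsilon)$. Define

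$$
\Xi=\Big(\frac{2\sigma_0}{v\delta}\Big)^{1/2},\qquad J=\lfloor\Xi/\ell^3\rfloor,\qquad p_j=\sigma_0+i(\Xi+j\ell^2),\qquad\gamma_j=G(p_j),
$$

for $1\le j\le J$. All estimates below are uniform in the indices. We have $J=\mu^{1/2+o(1)}$ and $|\gamma_j|^2\sim B^2\Xi^{-2r}\asymp\ell/N$. By (6.8),

$$
x_j:=\frac{N|\gamma_j|^2}{G(2\sigma_0)}\le(1+\varepsilon+o(1))\,\frac{v^r}2\log\mu .\tag{6.9}
$$

Put

$$
u_j(y)=-\frac2{G(2\sigma_0)}\operatorname{Re}\big[\bar\gamma_j(e^{-p_jy}-\gamma_j)\big].
$$

Then $\int u_jg=0$ and $\|u_j\|_\infty\to0$, so $g_j=g(1+u_j)$ is a density for large $N$. Let $\mathbb P_j$ be the law of a noise sample drawn from $g_j$. Its likelihood ratio with respect to $\mathbb P$ is $\mathcal L_j=\prod_{i\le N}(1+u_j(Y_i'))$.

*Step 1: a zero under $\mathbb P_j$.* The Laplace transform of $g_j$ is

$$
G_j(p)=G(p)-\frac{\bar\gamma_jG(p+p_j)+\gamma_jG(p+\bar p_j)-2|\gamma_j|^2G(p)}{G(2\sigma_0)} .
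$$

By (A1), uniformly for $|w|\le\sigma_0/2$,

$$
\frac{G_j(p_j+w)}{\gamma_j}\longrightarrow1-\frac{G(2\sigma_0+w)}{G(2\sigma_0)} .
$$

The limit is nonconstant and vanishes at $w=0$. Fix $\rho_0\in(0,\varepsilon\sigma_0)$ such that it has no zero on $|w|=\rho_0$.

At every point, $\mathbb E_j|\widehat G-G_j|^2\le1/N$. The mean value inequality gives

$$
\mathbb E_j\sup_{|w|\le\rho_0}|(\widehat G-G_j)(p_j+w)|^2\le C/N=o(|\gamma_j|^2).
$$

By Rouché's theorem, $\widehat G$ has a zero within distance $\rho_0$ of $p_j$ with $\mathbb P_j$-probability $1-o(1)$.

*Step 2: the likelihood ratios.* Direct expansion gives

$$
\int u_ju_kg=\frac2{G(2\sigma_0)^2}\operatorname{Re}\Big[\bar\gamma_j\gamma_k\big(G(p_j+\bar p_k)-\gamma_j\bar\gamma_k\big)+\bar\gamma_j\bar\gamma_k\big(G(p_j+p_k)-\gamma_j\gamma_k\big)\Big].
$$

Here $G(p_j+p_k)=O(\sqrt{\ell/N})$. For $j\ne k$, we also have $G(p_j+\bar p_k)=O(\ell^{-2r})$. Therefore $N\int u_j^2g\sim2x_j$, and $N\int u_ju_kg\to0$ for $j\ne k$. In particular,

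$$
\mathbb E\,\mathcal L_j\mathcal L_k=\Big(1+\int u_ju_kg\Big)^N=1+o(1),\qquad j\ne k.
$$

Under $\mathbb P_j$, $\log\mathcal L_j$ has mean $N\int(1+u_j)\log(1+u_j)\,g\sim x_j$ and variance $O(\ell)$. Set $b=\mu^{v^r/2+\varepsilon}$, so that $b=o(J)$. By (6.9) and Chebyshev's inequality, $\mathbb P_j(\mathcal L_j\le b)\to1$.

*Step 3: counting under $\mathbb P$.* Let $\Omega_j$ be the event that $\mathcal L_j\le b$ and that $\widehat G$ has a zero within $\rho_0$ of $p_j$. Put $T=\sum_j\mathcal L_j\mathbf 1_{\Omega_j}$. Steps 1 and 2 give

$$
\mathbb ET=\sum_j\mathbb P_j(\Omega_j)=(1-o(1))J,\qquad\mathbb ET^2\le bJ+(1+o(1))J^2=(1+o(1))J^2.
$$

So $T\ge J/2$ w.h.p. In that case at least $J/(2b)\ge\mu^{(1-v^r)/2-2\varepsilon}$ of the events $\Omega_j$ occur.

For each of them select a zero $p_j'$, as a measurable function of the noise sample, and put $z_j=(p'_j-1)/(p'_j+1)$. By (6.1), the depth of $z_j$ is $(1+o(1))v\delta\operatorname{Re}p_j'/\sigma_0$. Finally, for $j\ne k$,

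$$
|z_j-z_k|=\frac{2|p'_j-p'_k|}{|p'_j+1|\,|p'_k+1|}\ge c\,\ell^2\delta .
$$

All the stated properties follow. □

*Proof of Proposition 4.1.* Lemma 6.5 (ii) gives $t^\star\le(1+11\varepsilon)\delta$ w.h.p. Lemma 6.6 gives the existence of zeros and $t^\star\ge(1-2\varepsilon)v\delta$ w.h.p. Let $\varepsilon\downarrow0$ and $v\uparrow1$. □

### 6.4. Proof of Theorem 4.2

By (6.4), we must estimate $|\mathcal E|_m^2$. It follows from (6.8) that

$$
(1-v\delta)^{-2m}=\mu^{\tau v+o(1)}\qquad\text{uniformly for }0\le v\le A.\tag{6.10}
$$

By (6.6) and Markov's inequality, for any deterministic $t\in[N^{-2},1/2]$,

$$
M(D,t)\le\ell^2\big(1/N+\mathcal V(1/t)\big)\quad\text{w.h.p.}\tag{6.11}
$$

Multiplying the argument of $\mathcal V$ by $N^{o(1)}$ changes its value by a factor $N^{o(1)}$. When we distinguish cases according to the size of $m$, we pass to subsequences.

**Upper bound.** If $1/(2m)\ge A\delta$, then $S(1/(2m))\le1/2$ w.h.p. In that case (6.3) gives $|\mathcal E|_m^2\le16M(D,1/(2m))$, and (6.11) applies.

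Otherwise $m=\mu^{1+o(1)}$. Fix $\varepsilon\in(0,1/10)$ and apply Lemma 6.3 with $U=D$, $t_0=\varepsilon\delta$, $t_1=A\delta$ and $\eta=\varepsilon$. By (6.10) and (6.11), the first term is w.h.p. at most $\mu^{2\varepsilon\tau+o(1)}(1/N+\mathcal V(m))$.

On $\mathcal B$ we have $|D|\le|V|+2|\Phi|$. By Lemma 6.5 (ii), the second term is w.h.p. at most

$$
\mathcal I=\frac{C_\varepsilon}\delta\int_{\mathcal A\cap\{t\le(1+11\varepsilon)\delta\}}\big(|V|^2+|\Phi|^2\big)\,\mathbf 1\{|1+W|\le\varepsilon\}\,|z|^{-2m}\,dA .
$$

We bound $\mathbb E\mathcal I$ circle by circle, using the independence of $V$ and $W$ and Lemma 6.5 (i). On each circle there are three contributions.

- By (6.6), $\mathbb EM(V,t)\le\mu^{o(1)}\mathcal V(m)$.
- Since $|\Phi|^2\le C|1-z|^{2q-2}$, its integral over the arc $|1-z|\le\ell\sqrt\delta$ is at most $C(\ell\sqrt\delta)^{2q-1}=\mu^{1/2-q+o(1)}\le\mu^{o(1)}\mathcal V(m)$.
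- On the rest of the circle, the integral of $|\Phi|^2$ is at most $2\pi\|f\|^2$, and the indicator has expectation at most $e^{-c\ell^3}$. This part is smaller than any power of $N$.

Consequently $\mathbb E\mathcal I\le\mathcal V(m)\,\mu^{\Psi_\varepsilon+o(1)}$, where

$$
\Psi_\varepsilon=\max_{0\le v\le1+11\varepsilon}\Big(\tau v-(1-5\varepsilon)\frac{v^r}2\Big).
$$

Since $\Psi_\varepsilon\to\Psi(\tau)$ as $\varepsilon\downarrow0$, Markov's inequality gives the upper bound in (4.1).

**Lower bound, linear part.** We show that, w.h.p.,

$$
|\mathcal E|_m^2\ge N^{-o(1)}\big(1/N+\mathcal V(m)\big).\tag{6.12}
$$

Write

$$
D=\frac{p+1}{\sqrt2\,G}\big[(\widehat H-H)-F(\widehat G-G)\big].
$$

Apply Lemma 6.4 with $a=1/\ell$, conditioning first on one sample and then on the other. This gives

$$
|D(z)|^2\ge c\,\ell^{-2}|p+1|^{2r+2}\Big(\frac1n+\frac{|F(p)|^2}N\Big)\tag{6.13}
$$

with probability $1-o(1)$. The $o(1)$ is uniform over deterministic $z$ with $\sigma$ in a compact subset of $(0,\infty)$.

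At $z=0$ we have $p=1$ and $|1+W|\le1/G(1)$. Hence, w.h.p.,

$$
|\mathcal E|_m^2\ge|\mathcal E(0)|^2\ge c\,\ell^{-2}(1/n+1/N).
$$

This proves (6.12) if $m\le\ell^3$, and accounts for the term $1/N$ in all cases.

If $m>\ell^3$, put $t=\ell^2/m$. Then $t\to0$ and $t\ge c\ell\delta\ge A\delta$, so $S(t)\le1/2$ w.h.p. By (6.3),

$$
|\mathcal E|_m^2\ge\tfrac49M(D,2t)-4e^{-2\ell^2}M(D,t).
$$

On the arc $|z|=1-2t$, $\sqrt t\le\theta\le2\sqrt t$, we have $\sigma\asymp1$, $|p+1|\asymp t^{-1/2}$ and $|F|^2\asymp t^q$. By Fubini's theorem and Markov's inequality, (6.13) holds w.h.p. on at least half of this arc. Thus $M(D,2t)\ge c\,\ell^{-2}\mathcal V(1/t)$.

The subtracted term is negligible by (6.11), because $\mathcal V(1/t)\ge N^{-C}$. This proves (6.12), and hence the theorem when $\tau=0$.

**Lower bound, contribution of the zeros.** Let $\tau>0$, so that $m=\mu^{1+o(1)}$ and $m\delta\to\infty$. We must rule out cancellation between different poles.

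Let $P$ be the Taylor polynomial of $\mathcal E$ of degree $m-1$. Then

$$
(1+W)P-D=z^mR\tag{6.14}
$$

for a function $R$ that is analytic on the whole of $\mathbb D$.

Since $N/m^r\ge c\,\ell^{1-r}$, (6.5) gives $S(1/m)\le\ell^{r+1}$ w.h.p. We also have $M(P,1/m)\le|\mathcal E|_m^2$. By (6.11) and (6.12), it follows that w.h.p.

$$
M(R,1/m)\le C\big[\ell^{2r+2}|\mathcal E|_m^2+M(D,1/m)\big]\le N^{o(1)}|\mathcal E|_m^2 .\tag{6.15}
$$

Take $v$, $\varepsilon$ and the zeros $z_j$ of Lemma 6.6. The discs of radius $v\delta/4$ about the $z_j$ are disjoint. They lie in the annulus $v\delta/2\le t\le2\delta$, and $v\delta/2\ge1/m$ for large $N$. The mean value inequality gives

$$
\delta\sum_j|R(z_j)|^2\le C_v\,M(R,1/m).\tag{6.16}
$$

At $z_j$ we have $W=-1$. By (6.14), $R(z_j)=-z_j^{-m}D(z_j)$, where

$$
D(z_j)=\frac{(p+1)\widehat H(p)}{\sqrt2\,G(p)}\bigg|_{p=p(z_j)} .
$$

The $z_j$ depend only on the noise sample. Condition on that sample and apply Lemma 6.4 with $\zeta=H(p(z_j))$ and $a=1/\ell$. By (A1), (A2) and Markov's inequality, w.h.p. at least half of the zeros satisfy

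$$
|D(z_j)|^2\ge c\,\ell^{-2}\delta^{-r-1}\big(\delta^{q+r}+1/n\big)=\mu^{1/2+o(1)}\mathcal V(m).
$$

Combine this with (6.10), (6.15), (6.16) and the number of zeros. W.h.p.,

$$
\begin{aligned}
|\mathcal E|_m^2&\ge\mu^{-1+o(1)}\cdot\mu^{(1-v^r)/2-2\varepsilon}\cdot\mu^{(1-2\varepsilon)\tau v}\cdot\mu^{1/2}\,\mathcal V(m)\\
&=\mathcal V(m)\,\mu^{\tau v-v^r/2-2\varepsilon(1+\tau v)+o(1)} .
\end{aligned}
$$

Here $v\in(0,1)$ is arbitrary and $\varepsilon$ can be taken arbitrarily small. The exponent can thus be made as close to $\Psi(\tau)$ as we wish. Together with (6.12), this proves (4.1). □

*Proof of Corollary 4.3.* For $\tau>0$ and $m=\lceil\tau m^\star\rceil$, we have $\mathcal V(m)=\mu^{1/2-\bar q+o(1)}$, with $\bar q>1/2$. By Theorem 4.2, $|\mathcal E|_m$ tends in probability to $0$ if $\Psi(\tau)<\bar q-1/2$, and to $\infty$ if $\Psi(\tau)>\bar q-1/2$.

These two cases correspond to $\tau$ being smaller or larger than

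$$
\min_{0<v\le1}\frac{2\bar q-1+v^r}{2v}.
$$

If $r\le2\bar q$, the minimum is attained at $v=1$. Otherwise it is attained at $v^r=(2\bar q-1)/(r-1)$. In both cases it equals $\tau_c$.

General sequences $m$ are handled by the monotonicity of $|\mathcal E|_m$ in $m$. To conclude, use $\|\check f_m-f\|^2=\|f-f_m\|^2+|\mathcal E|_m^2$ and the fact that $\|f-f_m\|\to0$ as $m\to\infty$. □

## 7. USEFUL RESULTS

**Theorem 7.1** (Cauchy–Pompeiu formula; see [10], Section 1.2). *If $\phi$ is a compactly supported $C^1$ function on $\mathbb C$, then*

$$
\phi(w)=-\frac1\pi\int\frac{\bar\partial\phi(z)}{z-w}\,dA(z).
$$

**Theorem 7.2** (Bernstein's inequality; see [15], Chapter 2). *Let $\xi_1,\dots,\xi_N$ be i.i.d. centered real variables with variance $s^2$ and $|\xi_i|\le b$. For $a>0$,*

$$
\mathbb P\Big(\frac1N\sum_{i=1}^N\xi_i\ge a\Big)\le\exp\Big(-\frac{Na^2}{2s^2+2ab/3}\Big).
$$

**Theorem 7.3** (two-point bound; see [17], Chapter 2). *Let $g_0,g_1$ be densities with $N\chi^2(g_1,g_0)\le1$, where $\chi^2(g_1,g_0)=\int(g_1-g_0)^2/g_0$. Let $\vartheta_0,\vartheta_1$ belong to a finite-dimensional normed space. There is a universal $c>0$ such that every estimator $T$ based on an $N$-sample satisfies*

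$$
\max_{j=0,1}\mathbb E_{g_j}\|T-\vartheta_j\|^2\ge c\,\|\vartheta_1-\vartheta_0\|^2 .
$$
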